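# Optimal Delay of Multichannel Contention Resolution with Multiplicity Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contention tree algorithms resolve a collision sooner when several channels are used in parallel. Their delay has been studied in detail, but such studies do not say how small the delay of an arbitrary protocol can be. In this paper we determine this limit to first order for a central station that counts the packets on each channel, decodes lone packets, and broadcasts unlimited error-free feedback. A batch of $N$ contenders shares $H$ channels. Each contender uses at most one channel per slot and may miss the deadline with probability $\varepsilon$. For $H\le N$, $H\to\infty$ and $\varepsilon\to0$, the shortest deadline is

$$(1+o(1))\max\left\{\frac NH,\ \frac{\log\log(1/\varepsilon)}{\log\log\log(1/\varepsilon)},\ \frac{\log(1/\varepsilon)}{\log H}\right\}.$$

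We also treat $H>N$. The protocol uses decoded packets to update the counts of all earlier collisions, and it beats the doubly logarithmic delay of tree-based hashing. The converse covers every adaptive protocol. Without interference cancellation, the middle term remains a lower bound for any fixed number of replicas and any fixed order of multi-packet reception.

## I. Introduction

Contention-based access lets a large population of devices transmit without reservations. The price is a random delay. Control applications can accept this only if a deadline is met with a prescribed, very high probability, and the natural resource to spend on that goal is parallel channels.

Gürsu, Martínez Alba and Kellerer [1] approximated the delay distribution of a binary contention tree explored breadth first on $H$ channels, which they call MP-CTA. Their analysis was later used to choose the number of channels for a given deadline and reliability [2]. Behind this work lies a question that no single algorithm can settle: given $N$ contenders, $H$ channels and an outage probability $\varepsilon$, what is the shortest possible deadline?

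We answer it to first order for multiplicity feedback. Let $\lambda(x)$ be the least integer $t\ge1$ with $t!\ge x$, so that $\lambda(x)\sim\log x/\log\log x$ as $x\to\infty$. Put

$$\Delta=\max\left\{\frac NH,\ \lambda\!\left(\frac{\log(1/\varepsilon)}{\log(2+H/N)}\right),\ \frac{\log(1/\varepsilon)}{\log H}\right\}.\tag{1}$$

Theorem 3 shows that the optimal deadline is $(1+o(1))\Delta$ whenever $H\to\infty$, $\varepsilon\to0$ and $\Delta\to\infty$. The first term is the time needed to carry the packets. The third is the time needed to separate two unlucky contenders. The middle term is the new one, and it expresses that the best outage exponent grows like the factorial of the deadline.

For example, take $H=N$ and $\varepsilon=1/N$. MP-CTA needs at least $2\log_2N-O(1)$ slots, while the optimum is $(1+o(1))\log\log N/\log\log\log N$.

Section II gives the model and earlier work. Section III introduces the peeling algorithm, and Section IV proves the matching lower bound. Section V derives (1), and Section VI concludes. Logarithms are natural unless a base is shown, and $\log^+x=\max(0,\log x)$.

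## II. Background

### A. Preliminaries

Time is slotted, there are $H$ channels, and $N\ge2$ contenders are present at the start. Each contender holds a *tag*, which contains all its random choices and is included in its packet. The tags are independent and uniform on a finite set $\mathcal U$ chosen by the designer.

**Definition 1.** In a *protocol*, the station broadcasts a map $f_t:\mathcal U\to\{0,1,\dots,H\}$ before slot $t$, computed from its earlier observations. A contender with tag $w$ transmits on channel $f_t(w)$, or is silent if $f_t(w)=0$. The station observes the *multiplicity* of each channel, that is, the number of packets on it. If the multiplicity is one, it decodes the packet and reads the tag. Collided packets are lost.

Tree algorithms, framed ALOHA, and protocols with binary or ternary feedback are special cases. The protocol may depend on $N$, $H$ and $\varepsilon$. Randomness at the station does not help, since its best realization can be fixed.

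### B. Delay Definition

**Definition 2.** A contender is *served* when its packet is first decoded. The *outage* at deadline $d$ is the probability that a given contender is not served in slots $1,\dots,d$. We write $D^*(N,H,\varepsilon)$ for the least $d$ at which some protocol has outage at most $\varepsilon$.

All slots count toward the deadline, including those used only to obtain multiplicities.

### C. Single Channel

Tree algorithms are due to Tsybakov and Mikhailov [3] and Capetanakis [4]. Pippenger [5] showed by a coin-weighing argument that multiplicity feedback allows throughput arbitrarily close to one, and Ruszinkó and Vanroose [6] made this constructive. We use Pippenger's idea for the first term of (1).

### D. Multiple Channels

In a binary tree, a contender succeeds by level $h$ with probability $(1-2^{-h})^{N-1}$ [7]. Each level takes at least one slot. Hence, for $\varepsilon\le1/2$, MP-CTA needs $\log_2(N/\varepsilon)-O(1)$ slots or more, however many channels it has.

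Trees with adaptive branching are faster. Gil, Meyer auf der Heide and Wigderson [8] studied them as a model of hashing. In their basic model, keys that collide are rehashed into cells private to that collision, and the optimal time with $O(N)$ cells is $\Theta(\log\log N)$. Variants with many simultaneous attempts per key are faster still. Their lower bounds rely on the tree structure.

The order $\log\log N/\log\log\log N$ is known from parallel load balancing [9]. That problem is different, and its lower bound concerns nonadaptive choices. Adaptive load balancing takes $\log^*N+O(1)$ rounds [10]. We know of no earlier $o(\log\log N)$ protocol for Definition 1 with $H=N$, and of no growing lower bound for all such protocols in this case.

### E. Peeling and Genie Arguments

Removing known items from shared cells is the principle of coded slotted ALOHA [11], which cancels signals, and of counter braids [12], which work with counts. Jiang, Mitzenmacher and Thaler [13] showed that, with a fixed number $k\ge3$ of cells per item and below the threshold, parallel peeling takes $\log\log N/\log(k-1)+O(1)$ rounds. In our algorithm each retransmission gives a contender one more cell, so $k$ grows with time.

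Our converse gives the station extra information, as does Molle's genie argument [14]. It is also inspired by round elimination for equality problems in communication complexity [15].

## III. Multichannel Peeling Algorithm

### A. Description

The algorithm runs for $T\ge3$ slots on two bands of $B$ channels each. It starts with at most $\gamma B$ contenders, where $\gamma\le1/T$. The tag of contender $u$ contains independent uniform values $g_1(u),\dots,g_T(u)\in\{1,\dots,B\}$.

**Definition 3.** Let $A_1$ be the set of all contenders. Slot $t$ proceeds as follows.

1. Each $u\in A_t$ transmits on channel $g_t(u)$ of the first band. Let $S_t\subseteq A_t$ be the set of those that collide.
2. For each $s\le t$ and each channel $k$, the station computes the *residual multiplicity* $|\{u\in S_t:g_s(u)=k\}|$.
3. Each pair $(s,k)$ with residual multiplicity one is given its own channel of the second band in slot $t+1$. A member $u$ of $S_t$ that has such a pair $(s,g_s(u))$ uses the channel of the first one, and is served there.
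4. The other members of $S_t$ form $A_{t+1}$.

After slot $t$, the unserved contenders are exactly $S_t$. Step 2 is therefore possible: the station takes the multiplicity observed in slot $s$ and subtracts the contenders decoded so far that contributed to it, which it recognizes by their tags. Step 3 needs at most $t|S_t|\le B$ channels. By construction,

$$u\in A_{t+1}\ \Longrightarrow\ \text{for every } s\le t \text{ there is } v\in S_t\setminus\{u\}\text{ with } g_s(v)=g_s(u).\tag{2}$$

**Example.** In slot 1, $a$ collides with $b$, and $c$ with $e$. In slot 2, $a$ and $c$ succeed while $b$ and $e$ collide. Both collisions of slot 1 now have residual multiplicity one. Thus $b$ and $e$ receive separate channels and are certain to succeed in slot 3.

### B. Access Delay

We begin with a standard estimate.

**Lemma 1.** If $k$ contenders choose independently and uniformly among $B$ channels, then at least $j>0$ of them collide with probability at most $(2ek^2/(jB))^{j/2}$.

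*Proof.* Let them choose one at a time. At least $i=\lceil j/2\rceil$ of them must choose an occupied channel. This has probability at most $\binom ki(k/B)^i\le(2ek^2/(jB))^i$. The claim follows if the base is below one, and is trivial otherwise. ∎

Next we describe the pattern of collisions that must surround a late contender.

**Definition 4.** For $t\ge3$, let $\mathcal W_t$ be the following tree with labelled edges. The root has rank $t$. A vertex of rank $k$ has one child of rank $k-1$ for each label in $\{1,\dots,k-1\}$ other than the label of the edge to its parent.

A *pattern* is either $\mathcal W_t$ itself or a graph obtained as follows. Take two nonadjacent vertices $a,b$ of $\mathcal W_t$, keep the paths from the root to $a$ and to $b$, and identify $a$ with $b$. A *witness* for $u$ is an injective map from the vertices of a pattern to the contenders, which sends the root to $u$ and gives the ends of every edge labelled $s$ the same value of $g_s$.

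A vertex of rank $k\ge3$ has $k-2$ or $k-1$ children. So $\mathcal W_t$ has at least $(t-2)!$ edges and at most $e(t-1)!\le t!$ vertices. Edges that meet at a vertex of $\mathcal W_t$ have different labels.

**Lemma 2.** Every $u\in S_t$ has a witness. The expected number of witnesses for a given contender is at most

$$\omega_t=\gamma^{(t-2)!}+(t!)^2/B.$$

*Proof.* Use $S_k\subseteq A_k$ and (2), starting from the root. This maps $\mathcal W_t$ to the contenders so that vertices of rank $k$ go into $S_k$, and the ends of an edge labelled $s$ go to distinct contenders with equal $g_s$. If the map is injective, it is a witness. Otherwise let $b$ be the first vertex in breadth-first order that repeats the image of an earlier vertex $a$. These vertices are nonadjacent, and the map gives a witness on their pattern.

In every pattern, the edges with a given label form a forest. Indeed, the only possible cycle comes from the path between $a$ and $b$, which carries at least two labels. Hence a fixed injective map of a pattern with $j$ edges is a witness with probability $B^{-j}$.

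The tree has as many non-root vertices as edges, so it contributes at most $\gamma^{(t-2)!}$. Each of the at most $(t!)^2$ other patterns has $j$ edges and $j-1$ non-root vertices for some $j$. It contributes at most $(\gamma B)^{j-1}B^{-j}\le1/B$. ∎

Let $t_0$ be the least $t\ge3$ with $\gamma^{(t-2)!}\le1/B$. Since $\gamma\le1/3$, we have $(t_0-3)!\le\log B$ for large $B$, and therefore

$$t_0\le\log\log B,\qquad t_0!\le(\log B)^2.\tag{3}$$

**Theorem 1.** Let $T\ge3$ and $\gamma\le1/T$, and let at most $\gamma B$ contenders run the peeling algorithm.

(a) For $3\le t\le T$, a given contender is unserved after $t$ slots with probability at most $\omega_t$.

(b) Suppose that $B$ exceeds an absolute constant, that $12\le T\le(\log B)^3$, and that $\gamma^{(T-6)!}\le1/B$. Then all contenders are served within $T$ slots, except with probability at most $B^{18}(700/B)^T$.

*Proof.* Part (a) is Lemma 2. In part (b) we have $t_0\le T-4$, and we shrink $S_t$ in three stages.

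First, by (3), the expected total number of witnesses at time $t_0$ is $\mu\le1+(\log B)^4$. Witnesses on disjoint sets of contenders occur independently. So $k=\lceil B^{1/8}\rceil$ disjoint witnesses exist with probability at most $\mu^k/k!\le B^{-T}$.

Put $L=\lceil(\log B)^5\rceil$. The probability that $L$ contenders share a value of $g_s$ for some $s\le t_0$ is at most $t_0B\gamma^L/L!\le B^{-T}$.

Exclude these two events, and join two contenders if they share a value of some $g_s$ with $s\le t_0$. A ball of radius $2t_0$ in this graph has at most $(t_0L+1)^{2t_0}\le B^{1/8}/2$ members. Contenders at distance greater than $2t_0$ have disjoint witnesses. A greedy choice of such contenders shows that $|S_{t_0}|\le kB^{1/8}/2\le B^{1/4}$.

Second, $g_{t_0+1}$ is independent of $A_{t_0+1}$. By Lemma 1 with $j=4T$, we have $|S_{t_0+1}|<4T$ outside a further event of probability $B^{-T}$. The sets $S_t$ decrease, so $|S_{T-3}|<4T$.

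Third, let $a\ge2$. If $|S_t|\le\sigma$ and $|A_{t+1}|\ge a$, then by (2) some set of at most $\sigma$ contenders has at least $a$ colliding members under each of $g_1,\dots,g_t$. By Lemma 1 and a union bound over sets, this has probability at most

$$B^\sigma(e\sigma^2/B)^{at/2}.$$

For $(t,\sigma,a)=(T-3,4T,16)$ the bound is at most $B^{-T}$, because $e\sigma^2\le B^{1/6}$ and $8(T-3)\ge6T$. So we may assume $|S_{T-2}|<16$. For $(t,\sigma,a)=(T-2,16,2)$ the bound is at most $B^{16}(700/B)^{T-2}$. Outside that event $|A_{T-1}|\le1$, so $S_{T-1}$ is empty. Adding the five probabilities proves (b). ∎

## IV. Delay of Arbitrary Protocols

We now show that no protocol improves on the factorial exponent, up to a factor exponential in the deadline. The argument allows stronger transmitters and receivers.

**Definition 5.** Let $q\ge2$ and $r\ge1$. In a *$(q,r)$-system*, $f_t(w)$ is a set of at most $r$ channels, and the contender sends a replica on each. The station observes all multiplicities and decodes every packet on a channel that carries fewer than $q$ packets. There is no interference cancellation.

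Definition 1 is the case $(q,r)=(2,1)$. Fix a protocol and $N\ge q$. We form $q$ *teams* of $n=\lfloor N/q\rfloor$ contenders, and let the teams hold a fictitious public dialogue that reveals everything the station sees. Each team keeps a set of *live* members whose tags stay hidden. We arrange that any tag that could be live in one team could be live in all of them. This forces every live contender to collide, and it remains to show that the live sets do not shrink too fast.

**Table I. Notation of Section IV**

| Symbol | Meaning |
|---|---|
| $I_t^j$ | Live set of team $j$ after slot $t$ |
| $J_t^j$ | Intermediate set, $I_{t+1}^j\subseteq J_t^j\subseteq I_t^j$ |
| $\mathcal F_t,\ \mathcal G_t$ | Transcripts before and after the disclosure that follows slot $t$ |
| $y_t,\ z_t$ | Expected fractions of a team in $I_t^j$ and $J_t^j$ |
| $K$ | The constant $e^2(1+2qH/N)$ |
| $\ell(y)$ | $\log(K/y)$, which is at least 2 for $0<y\le1$ |
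| $\operatorname{Ent}$ | Shannon entropy |

### A. Balanced Sets

The *data* of a contender are its tag and a supply of independent uniform coins. The dialogue begins with the tags of the $N-qn$ contenders outside the teams. Every later message is a function of the earlier messages and the data of one team. Fixing a transcript thus imposes a separate condition on each team, so **the teams' data are independent given the transcript**.

When one team is under discussion, its members are $1,\dots,n$ and their tags are $U_1,\dots,U_n$. The *histogram* of a set of contenders in slot $s$ lists how many of them use each channel in that slot.

**Lemma 3.** Let $I$ be a random subset of a team with $\mathrm E|I|=ny>0$. Then $\operatorname{Ent}(I)\le ny\,\ell(y)$. The histogram of $I$ in any one slot has entropy at most $rny\,\ell(y)$.

*Proof.* By subadditivity and concavity, $\operatorname{Ent}(I)$ is at most $n$ times the binary entropy of $y$. This is at most $ny\log(e/y)$.

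A nonnegative integer variable with mean $m$ has entropy at most $\log(1+m)+m\log(1+1/m)$. This function is increasing and concave, and is at most $m\log(e(1+1/m))$. The $H$ entries of a histogram have means that sum to at most $rny$. Its entropy is therefore at most $rny\log(e(1+H/(rny)))$. Finally, $n\ge N/(2q)$. ∎

**Definition 6.** The *intensity* of a random subset $I$ of a team, given a transcript $\mathcal F$, is

$$\alpha(w)=\frac{|\mathcal U|}n\sum_{i=1}^n\Pr\{i\in I,\ U_i=w\mid\mathcal F\}.$$

We write $\langle\cdot\rangle$ for the expectation over the dialogue and an independent uniform $w\in\mathcal U$. Thus $\langle\alpha\rangle=\mathrm E|I|/n$.

Let $I^1,\dots,I^q$ be subsets of the teams, each determined by $\mathcal F$ and the data of its own team. They are *balanced* given $\mathcal F$ if they have the same intensity $c$. Their *density* is $y=\langle c\rangle$.

New messages destroy balance, and we restore it by discarding members. Suppose the sets are balanced given $\mathcal F$, with $y>0$. Let each team send a message determined by $\mathcal F$ and its own data. Call the extended transcript $\mathcal G$, and let $\alpha_j$ be the intensity of $I^j$ given $\mathcal G$.

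The function $\alpha_j$ depends only on $\mathcal F$ and the message of team $j$. Hence, given $\mathcal F$, the functions $\alpha_j$ are independent, each with mean $c$.

**Definition 7.** To *rebalance with parameter $b>0$*, put $\log M=2q(b+\ell(y))$ and

$$c'=\frac{\alpha_1\cdots\alpha_q}{(Mc)^{q-1}}\,\mathbf 1\{\alpha_j\le Mc\text{ for all }j\},$$

with $c'=0$ where $c=0$. Each member of $I^j$ with tag $w$ uses a fresh coin and is kept with probability $p_j(w)=c'(w)/\alpha_j(w)$. We set $p_j=0$ where $\alpha_j=0$.

We have $p_j\le1$, and where $c>0$,

$$p_j\le\prod_{k\ne j}\frac{\alpha_k}{Mc}.\tag{4}$$

The kept sets are balanced given $\mathcal G$, with intensity $c'$.

**Lemma 4.** If $\langle\alpha_j\log^+\alpha_j\rangle\le yb$ for every $j$, then the new density $y'=\langle c'\rangle$ satisfies

$$y'\ge\frac y{2M^{q-1}},\qquad \ell(y')\le2q^2(b+\ell(y)).$$

*Proof.* The function $x\log(1+1/x)$ is concave, so

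$$\langle\alpha_j\log^+(1/c)\rangle=\langle c\log^+(1/c)\rangle\le y\log(1+1/y)\le y\,\ell(y).$$

Hence $\langle\alpha_j\log^+(\alpha_j/c)\rangle\le y(b+\ell(y))$. Markov's inequality gives $\langle\alpha_j\mathbf 1\{\alpha_j>Mc\}\rangle\le y/(2q)$.

By conditional independence, $\langle\alpha_1\cdots\alpha_q/c^{q-1}\rangle=y$. The part of this expectation on which $\alpha_j>Mc$ equals $\langle\alpha_j\mathbf 1\{\alpha_j>Mc\}\rangle$. Removing these $q$ parts leaves at least $y/2$, which is the first claim. Taking logarithms gives the second. ∎

### B. The Dialogue

**Definition 8.** Initially all team members are live, so the intensity is $1$ and $y_0=1$. Suppose the sets $I_t^j$ are balanced given $\mathcal F_t$, with density $y_t$. Write $\ell_t=\ell(y_t)$, and proceed as follows.

1. *Disclosure.* Each team announces $I_t^j$, the tags of its other members, and the histograms of $I_t^j$ in slots $1,\dots,t$. The transcript is now $\mathcal G_t$.
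2. Rebalance with $b_t=2r(t+1)\ell_t$. This gives sets $J_t^j$ of density $z_t$.
3. Each team announces the histogram of $J_t^j$ in slot $t+1$. The transcript is now $\mathcal F_{t+1}$.
4. Rebalance with $b'_t=2b_t+r\ell(z_t)+1$. This gives the sets $I_{t+1}^j$.

Lemmas 5–7 are proved together by induction on $t$. With Lemma 4 they show that all densities are positive, so the construction never stops. The first lemma also shows that the teams know the maps needed for their messages.

**Lemma 5.** The transcript $\mathcal F_t$ determines $f_1,\dots,f_t$, and $\mathcal G_t$ determines $f_{t+1}$. Almost surely, no member of any $I_t^j$ is served in slots $1,\dots,t$.

*Proof.* The first claim follows by induction, since $\mathcal F_t$ contains $\mathcal G_{t-1}$.

Let $w$ be the tag of a live contender. Almost surely the common intensity is positive at $w$. So for every team $k$, given $\mathcal F_t$, the set $I_t^k$ has a member with tag $w$ with positive probability.

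For $s\le t$ we have $I_t^k\subseteq J_{s-1}^k$, and the histogram of $J_{s-1}^k$ in slot $s$ is part of $\mathcal F_t$. That histogram must therefore be positive on every channel in $f_s(w)$. Each such channel carries a packet from each of the $q$ teams, so it is not decoded.

Consequently $\mathcal G_t$ contains the tags of all contenders decoded so far. It also determines all multiplicities in slots $1,\dots,t$. It thus determines the station's observations, and with them $f_{t+1}$. ∎

We next bound the information revealed by the disclosure. Fix $t$ and a team, and drop their indices where no confusion can arise. Let $\alpha$ be the intensity of $I$ given $\mathcal G$. For $i\in I$ put

$$\pi_i(w)=|\mathcal U|\Pr\{U_i=w\mid\mathcal G,U_1,\dots,U_{i-1}\}.$$

**Lemma 6.** We have

$$n\langle\alpha\log^+\alpha\rangle\le\mathrm E\sum_{i\in I}\log^+\pi_i(U_i)\le ny_tb_t.$$

*Proof.* The first inequality is Jensen's inequality for the convex function $x\log^+x$, since $\alpha=\frac1n\sum_{i\in I}\mathrm E[\pi_i\mid\mathcal G]$.

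Let $h$ be the list of the $t$ histograms of $I$. For a subset $I_0$ of the team, let $W_{I_0}$ be the data of all contenders outside $I_0$, including those outside the team.

We claim that $\mathcal G$ is a function of $\mathcal G^*=(I,h,W_I)$. To see this, reconstruct the messages in order. The messages of other teams follow from their data. Every earlier set of this team contains $I$. Whether a contender outside $I$ belonged to such a set follows from its data and the earlier messages. All tags disclosed so far are in $W_I$. Finally, every announced histogram is an entry of $h$ plus a known contribution from outside $I$. This proves the claim.

For fixed $I_0$ and $h_0$, put $Z(I_0,h_0)=\Pr\{I=I_0,\ h=h_0\mid W_{I_0}\}$. Given $\mathcal G^*$, the data of $I$ have their prior law conditioned on an event of probability $Z(I,h)$. The law of their tags $U_I$ therefore has relative entropy at most $\log(1/Z(I,h))$ with respect to the uniform law.

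By the chain rule, $\mathrm E\sum_{i\in I}\log\pi_i(U_i)$ is the expected relative entropy of $U_I$ given $\mathcal G$. Conditioning on the finer $\mathcal G^*$ can only increase it. Using the concavity of $x\log(1/x)$ and Lemma 3, we get

$$\mathrm E\sum_{i\in I}\log\pi_i(U_i)\le\sum_{I_0,h_0}\mathrm E\Big[Z(I_0,h_0)\log\frac1{Z(I_0,h_0)}\Big]\le\operatorname{Ent}(I,h)\le ny_t(1+rt)\ell_t.$$

Since $x\log(1/x)\le1$, replacing $\log$ by $\log^+$ adds at most $\mathrm E|I|=ny_t$. The total is at most $ny_tb_t$. ∎

Step 3 needs a different argument. The set $J$ is much smaller than $I$, and the information must now be bounded per member of $J$. Let $\alpha'$ be the intensity of $J$ given $\mathcal F_{t+1}$.

**Lemma 7.** We have $\langle\alpha'\log^+\alpha'\rangle\le z_tb'_t$.

*Proof.* Let $Y$ be the histogram announced by this team in step 3. Then $\alpha'$ is also the intensity given $(\mathcal G,Y)$. Put $V_i=(U_i,\mathbf 1\{i\in J\})$ and

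$$\sigma_i(w)=|\mathcal U|\Pr\{V_i=(w,1)\mid\mathcal G,Y,V_{<i}\},\qquad \Lambda_i=\frac{\Pr\{Y\mid\mathcal G,V_{\le i}\}}{\Pr\{Y\mid\mathcal G,V_{<i}\}},$$

where $\Lambda_i$ is evaluated at the realized $Y$. Let $p$ be this team's keeping probability in step 2.

The coins of step 2 are fresh. So Bayes' rule gives $\sigma_i(U_i)=p(U_i)\pi_i(U_i)\Lambda_i$ for $i\in J$. Jensen's inequality and $p\le1$ yield

$$n\langle\alpha'\log^+\alpha'\rangle\le\mathrm E\sum_{i\in J}\log^+\sigma_i(U_i)\le\mathrm E\sum_{i\in J}\log^+\pi_i(U_i)+\mathrm E\sum_{i\in J}\log^+\Lambda_i.\tag{5}$$

The first term on the right equals $\mathrm E\sum_{i\in I}p(U_i)\log^+\pi_i(U_i)$. The functions $\pi_i$ depend only on $\mathcal F_t$ and this team's data. Given these, the other teams' intensities in (4) are independent, each with mean $c$. Averaging over them, and using Lemmas 6 and 4 with the value of $M$ from step 2, we obtain

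$$\mathrm E\sum_{i\in J}\log^+\pi_i(U_i)\le\frac{ny_tb_t}{M^{q-1}}\le2nz_tb_t.$$

For the second term, note that $\psi(x)=\log x+1/x-1$ is nonnegative and that $\log^+x\le\psi(x)+1$. Also $\mathrm E[1/\Lambda_i]\le1$. Since $Y$ is a function of $(\mathcal G,V_1,\dots,V_n)$, the product of all the $\Lambda_i$ equals $1/\Pr\{Y\mid\mathcal G\}$. Therefore

$$\mathrm E\sum_{i\in J}\log^+\Lambda_i\le nz_t+\sum_{i=1}^n\mathrm E\,\psi(\Lambda_i)\le nz_t+\operatorname{Ent}(Y\mid\mathcal G)\le nz_t(1+r\ell(z_t)),$$

where the last step is Lemma 3. Substituting both bounds into (5) proves the lemma. ∎

### C. Outage Probability

We can now follow the density from one slot to the next.

**Theorem 2.** In a $(q,r)$-system with $N\ge q$ contenders and $H$ channels, every protocol has outage at deadline $d$ at least

$$K^{-(28q^4r^2)^d\,d!},\qquad K=e^2(1+2qH/N).$$

*Proof.* Put $s=r(t+1)\ell_t$, so that $b_t=2s$. Lemmas 4 and 6 give $\ell(z_t)\le6q^2s$. Hence $b'_t\le5s+6q^2rs\le8q^2rs$. Lemmas 4 and 7 then give

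$$\ell_{t+1}\le2q^2(b'_t+\ell(z_t))\le28q^4r^2(t+1)\,\ell_t.$$

Since $\ell_0=\log K$, we obtain $\ell_d\le(28q^4r^2)^d\,d!\log K$.

By Lemma 5, the expected number of unserved contenders after $d$ slots is at least $qny_d\ge Ny_d/2$. By symmetry the outage is at least $y_d/2=(K/2)e^{-\ell_d}\ge e^{-\ell_d}$. ∎

## V. Optimal Deadline for an Arbitrary Number of Channels

We return to Definition 1. The third term of (1) comes from a standard indistinguishability argument; compare the common-output converse in [16].

**Lemma 8.** Every protocol has outage at least $(H+1)^{-d}$ at deadline $d$.

*Proof.* Fix the tags of contenders $3,\dots,N$. Let $\chi(w)\in\{0,\dots,H\}^d$ be the sequence of actions of contenders 1 and 2 when both have tag $w$. If $\chi(w)=\chi(w')$, induction on the slots shows that the tag pair $(w,w')$ produces the same observations as $(w,w)$, and neither contender is served. Two independent tags have the same $\chi$ with probability at least $(H+1)^{-d}$. ∎

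Under heavy load, two preparatory phases precede peeling. The first is a parallel form of Pippenger's idea. A *cell* is a set of tags.

**Lemma 9.** For each $\eta\in(0,1)$ there is $c_\eta>0$ such that the following holds for all large $d$ and all $N\le dH$. In at most $\eta d$ slots, the station can list disjoint cells that each contain exactly one contender. Except with probability $e^{-c_\eta dH}$, at most $\eta dH$ contenders lie outside the listed cells.

*Proof.* See Appendix A. ∎

The second phase is ALOHA on $B$ channels with known backlog $n$. Each contender transmits with probability $\min(1,B/(200n))$ on a uniformly chosen channel. For $n>B/200$, call a slot *good* if it serves at least $B/800$ contenders. For $1\le n\le B/200$, call it good if it serves more than $n/2$. A slot with $n=0$ is good.

**Lemma 10.** For large $B$, given the past, a slot fails to be good with probability at most $21/B$. If $n\ge\sqrt B$, the probability is at most $e^{-\sqrt B/2}$.

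*Proof.* See Appendix B. ∎

These phases, together with Theorems 1 and 2, give the main result.

**Theorem 3.** Consider the model of Definition 1 and any sequence of parameters with $N\ge2$, $H\to\infty$, $\varepsilon\to0$ and $\Delta\to\infty$, where $\Delta$ is given by (1). Then

$$D^*(N,H,\varepsilon)=(1+o(1))\,\Delta.$$

*Proof.* Put $x=\log(1/\varepsilon)/\log(2+H/N)$.

*Lower bound.* At most $H$ contenders are served per slot, so $D^*\ge(1-\varepsilon)N/H$. Lemma 8 gives $D^*\ge\log(1/\varepsilon)/\log(H+1)$.

Theorem 2 with $(q,r)=(2,1)$ has $K\le(2+H/N)^6$, so it gives $6\cdot448^{D^*}D^*!\ge x$. Since $\log(448^d\,d!)\sim d\log d$, it follows that $D^*\ge(1-o(1))\lambda(x)$ whenever $\lambda(x)\to\infty$. Applying these bounds to the largest term of (1) gives $D^*\ge(1-o(1))\Delta$.

*Upper bound.* Fix $\delta\in(0,1/10)$. Put $d=\lceil\Delta\rceil$, $B=\lfloor\delta H\rfloor$ and $T=\lceil(1+3\delta)d\rceil$. Then

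$$N\le dH,\qquad d!\ge x,\qquad \varepsilon\ge H^{-d}.$$

All estimates below hold sufficiently far along the sequence. Each phase uses an independent part of the tag.

Run the phase of Lemma 9 with $\eta=\delta^2/2000$. Except with probability $e^{-c_\eta dH}\le\varepsilon/4$, at most $\delta dB/1000$ contenders are unlisted. The station knows their number.

The listed contenders are then scheduled without collisions on $H-2B$ channels, which takes at most $d/(1-2\delta)+1$ slots. At the same time, the unlisted contenders start ALOHA within the other $2B$ channels. At most $0.8\delta d+1$ good slots reduce their backlog to $B/200$, and each further good slot halves it. We distinguish two cases.

*Case 1: $d\ge(\log H)^2$.* Run ALOHA for $T$ slots. The backlog is cleared by $0.8\delta d+\log_2B+2\le\delta d$ good slots. Failure therefore requires more than $(1+2\delta)d$ slots that are not good. By Lemma 10 its probability is at most

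$$2^T(21/B)^{(1+2\delta)d}\le H^{-(1+\delta)d}\le\varepsilon/4.$$

*Case 2: $d<(\log H)^2$.* Run ALOHA for $\lceil\delta d\rceil$ slots. This many good slots reduce the backlog to $B/(3d)$, which exceeds $\sqrt B$. By Lemma 10, the reduction fails with probability at most $de^{-\sqrt B/2}$. This is at most $\varepsilon/4$, because $\varepsilon\ge e^{-(\log H)^3}$.

Now run the peeling algorithm for $T$ slots with $\gamma=\min(N/B,1/(3d))\le1/T$. We have

$$\log(2+H/N)\le\log(4/(\delta\gamma))\le(1+\log(4/\delta))\log(1/\gamma).$$

Since $d!\ge x$ and $d\to\infty$, this implies $\gamma^{(d+1)!}\le\varepsilon^4$.

If $\varepsilon^4\le1/B$, then Theorem 1(b) applies. Peeling fails with probability at most $B^{18}(700/B)^T\le H^{-(1+\delta)d}\le\varepsilon/4$.

If $\varepsilon^4>1/B$, let $t\ge3$ be least with $\gamma^{(t-2)!}\le\varepsilon^4$. Then $t\le d+3\le T$ and $t\le t_0$. By Theorem 1(a) and (3), a given contender stays unserved with probability at most $\varepsilon^4+(\log B)^4/B\le\varepsilon/4$.

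In both cases the outage is below $\varepsilon$, and at most $(1+6\delta)d$ slots are used. Since $\delta$ was arbitrary, the theorem follows. ∎

For $H\le N$ we have $\log2\le\log(2+H/N)\le\log3$, so $\varepsilon\to0$ already implies $\Delta\to\infty$. This gives the formula in the abstract. We close with three consequences. The first concerns the time to serve the whole batch, the counterpart of the tree length in [1].

**Corollary 1.** Fix $\kappa>0$, and let $H\le N$ and $H\to\infty$. The least number of slots in which all contenders can be served with probability at least $1-N^{-\kappa}$ is

$$(1+o(1))\max\left\{\frac NH,\ \frac{\log\log N}{\log\log\log N}\right\}.$$

*Proof.* By the union bound, this number lies between $D^*(N,H,N^{-\kappa})$ and $D^*(N,H,N^{-\kappa-1})$. For both, the third term of (1) is $O(1+\log(N/H))$, which is negligible. ∎

**Corollary 2.** Fix $q\ge2$ and $r\ge1$. In a $(q,r)$-system with $H\le N$ and $N\ge q$, outage $\varepsilon\to0$ requires a deadline of at least

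$$(1-o(1))\frac{\log\log(1/\varepsilon)}{\log\log\log(1/\varepsilon)}.$$

For $H=N\to\infty$ and $\varepsilon=1/N$, this bound is attained without replicas or multi-packet reception.

*Proof.* Here $K$ is bounded, so the lower bound follows from Theorem 2. Theorem 3 gives the protocol. ∎

**Corollary 3.** Fix a deadline $d\ge3$ and a load $0<\rho\le1/(3d)$. Let $\varepsilon^*$ be the infimum of the outage over all protocols of Definition 1. As $H\to\infty$ with $N/H\to\rho$,

$$\rho^{\,3\cdot448^d\,d!}\le\liminf\varepsilon^*\le\limsup\varepsilon^*\le(2\rho)^{(d-2)!}.$$

*Proof.* Apply Theorem 2 with $e^2(1+4/\rho)\le\rho^{-3}$, and Theorem 1(a) with $B=\lfloor H/2\rfloor$ and $T=d$. ∎

## VI. Conclusion

We have determined, to first order, the optimal trade-off between deadline, outage and number of channels for a batch of contenders with multiplicity feedback and $H\to\infty$. The three terms of (1) combine through a maximum, so carrying the packets, separating the contenders and guarding against rare events can overlap in time. The middle term is reached by reusing the counts of all past collisions, and no adaptive protocol does better.

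The results are asymptotic, and we have not optimized the constants. The lower bounds also hold for binary and ternary feedback, but our protocol needs exact multiplicities and reliable broadcast. Corollary 1 requires a polynomially small failure probability; we do not prove the same lower bound for the expected completion time.

## Appendix A. Proof of Lemma 9

We first recall the random coin-weighing construction that goes back to Erdős and Rényi [17]. For large $m$ there is a $0/1$ matrix with $m$ columns and $s=\lceil20m/\log_2m\rceil$ rows that is injective on nonnegative integer vectors with sum at most $m$.

To see this, choose the entries by independent fair coins. Erdős's form of the Littlewood–Offord inequality [18] states that a fixed vector with $j\ge1$ nonzero entries is orthogonal to a random row with probability at most $\binom j{\lfloor j/2\rfloor}2^{-j}$. This is at most $\min(1/2,j^{-1/2})$.

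There are at most $16^m$ differences of admissible vectors, and $2^{O(\sqrt m\log m)}$ of them have $j\le\sqrt m$. So the matrix fails to be injective with probability at most

$$2^{O(\sqrt m\log m)-s}+16^mm^{-s/4}<1.$$

Fix $m$ so large that $(s+1)/m\le\eta^2/8$, and add a row of ones. Form $Q=H\lceil4d/(\eta m)\rceil$ blocks of $m$ cells. Each contender chooses one of the $Qm$ cells uniformly.

Each channel handles $Q/H$ blocks in turn, using one slot per row. In that slot, the contenders of the block whose cell has entry one transmit. A contender decoded during this phase carries on as if it had not been. For large $d$, the phase takes at most $\eta d$ slots.

The row of ones tells the station which blocks hold at most $m$ contenders. In those blocks it recovers the occupancy of every cell, and it lists the cells with occupancy one.

Put $\theta=N/(Qm)\le\eta/4$. A given contender shares its cell with probability at most $\theta$. By Markov's inequality, its block holds $m$ or more other contenders with probability at most $\theta$. So the expected number of unlisted contenders is at most $\eta dH/2$.

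Moving one contender changes this number by at most $2m$. McDiarmid's inequality [19] bounds an upward deviation $a$ of such a function of $N$ independent variables by $\exp(-2a^2/(N(2m)^2))$. Taking $a=\eta dH/2$ and using $N\le dH$ gives the lemma with $c_\eta=\eta^2/(8m^2)$. ∎

## Appendix B. Proof of Lemma 10

If $k\le B/100$ contenders transmit, Lemma 1 shows that at least half of them collide with probability at most

$$(4ek/B)^{k/4}\le e^{-k/2}.\tag{6}$$

Suppose $n>B/200$. By the Chernoff bound, the number of transmitters lies in $[B/400,B/100]$ except with probability $e^{-\Omega(B)}$. By (6), the slot is then good except with probability $e^{-B/800}$. Both claims follow for large $B$.

Suppose $n\le B/200$, so that everyone transmits. For $n\le7$, a collision has probability at most $21/B$. For $8\le n\le\sqrt B/11$, the left side of (6) is at most $1/B$. For larger $n$, the right side of (6) gives both claims. ∎

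## References

[1] M. Gürsu, A. Martínez Alba and W. Kellerer, "Delay analysis of multichannel parallel contention tree algorithms (MP-CTA)," arXiv:1707.09754, 2017.

[2] H. M. Gürsu et al., "Admission control based traffic-agnostic delay-constrained random access (AC/DC-RA) for M2M communication," arXiv:1903.11320, 2019.

[3] B. S. Tsybakov and V. A. Mikhailov, "Free synchronous packet access in a broadcast channel with feedback," *Probl. Inf. Transm.*, vol. 14, 1978.

[4] J. Capetanakis, "Tree algorithms for packet broadcast channels," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[5] N. Pippenger, "Bounds on the performance of protocols for a multiple-access broadcast channel," *IEEE Trans. Inf. Theory*, vol. 27, pp. 145–151, 1981.

[6] M. Ruszinkó and P. Vanroose, "How an Erdős–Rényi-type search approach gives an explicit code construction of rate 1 for random access with multiplicity feedback," *IEEE Trans. Inf. Theory*, vol. 43, pp. 368–373, 1997.

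[7] A. J. E. M. Janssen and M. J. M. de Jong, "Analysis of contention tree algorithms," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[8] J. Gil, F. Meyer auf der Heide and A. Wigderson, "The tree model for hashing: Lower and upper bounds," *SIAM J. Comput.*, vol. 25, pp. 936–955, 1996.

[9] M. Adler, S. Chakrabarti, M. Mitzenmacher and L. Rasmussen, "Parallel randomized load balancing," *Random Struct. Algorithms*, vol. 13, 1998.

[10] C. Lenzen and R. Wattenhofer, "Tight bounds for parallel randomized load balancing," arXiv:1102.5425, 2011.

[11] G. Liva, "Graph-based analysis and optimization of contention resolution diversity slotted ALOHA," *IEEE Trans. Commun.*, vol. 59, 2011.

[12] Y. Lu, A. Montanari, B. Prabhakar, S. Dharmapurikar and A. Kabbani, "Counter braids: A novel counter architecture for per-flow measurement," in *Proc. ACM SIGMETRICS*, 2008.

[13] J. Jiang, M. Mitzenmacher and J. Thaler, "Parallel peeling algorithms," arXiv:1302.7014, 2013.

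[14] M. L. Molle, "On the capacity of infinite population multiple access protocols," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[15] M. Sağlam and G. Tardos, "On the communication complexity of sparse set disjointness and exists-equal problems," in *Proc. IEEE FOCS*, 2013.

[16] R. Zhang, R. Combes and S. Yang, "Symmetry breaking over multiway channels," arXiv:2611.09466, 2026.

[17] P. Erdős and A. Rényi, "On two problems of information theory," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 8, 1963.

[18] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, vol. 51, 1945.

[19] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge University Press, 1989.
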